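# NONLOCAL SPEEDING UP OF ITERATION METHODS FOR CONTRACTIONS AND MONOTONE OPERATORS WITH GAPS IN THE SPECTRUM

Claude

*Autonomous unpublished manuscript*

Let $P$ be a nonlinear operator in a real Banach space $B$, and suppose that the equation

$$P(x)=0\tag{1}$$

is to be solved using only values of $P$. Polyak [1] showed that near a solution the rate of a multistep method is governed by the spectrum of the derivative. He asked for nonlocal theorems, and singled out nonlinear nonstationary methods as the most important ones to study.

The usual nonlocal estimates use almost nothing about the spectrum. If $I-P$ is a contraction with factor $1-m$, halving the error takes of order $1/m$ evaluations, and in general this cannot be improved [2]. But slow convergence is often caused by a small part of the spectrum lying far below the rest, as in the well organized problems of Gelfand and Tsetlin [3]. For a linear equation the cost of such a gap is only the logarithm of the ratio of its ends. For a nonlinear equation the derivatives do not commute, their invariant subspaces move, and the linear argument fails. We prove that in two general situations the cost is nevertheless logarithmic, from any initial point and with no potential.

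* **Contractions in any Banach space (Theorem 1).** Suppose that the divided differences of $P$ lie in a convex set of operators $A$ with $\|I-A\|\le1-m$, each having a gap $(a,b)$ in the sense of (2) below. Suppose also that $m\le a\le e^{-C_0/b}$ and $b\le1$, where $C_0$ is an absolute constant. Then the error is halved in $O\big(\frac a{bm}\log\frac{2a}m\log\frac ba\big)$ evaluations. For fixed $b$ and $a/m$ this is $O(\log(1/m))$. The operator need not be differentiable.
* **Strongly monotone $C^1$ operators in Hilbert space (Theorem 2).** Here it suffices that at each point the singular values of $P'(x)$ lie in $r$ given intervals, the lowest of which begins at the modulus of monotonicity. The cost is at most $C^r$ times the product of the condition numbers of the intervals and of one logarithmic factor for each gap.

When each interval has condition number at least 2, no deterministic method does better even on linear equations, apart from a constant and the factor $\log(2a/m)$ in the first case and $C^r$ in the second (Theorem 3). Stationary linear multistep methods with scalar coefficients cannot in general attain these rates (Theorem 4). Our methods require the ends of the intervals, but no information about the invariant subspaces.

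The closest earlier result is that of Kelner et al. [4]. They obtain a nonlocal estimate, logarithmic in the gaps, for minimizing a sum of convex functions on fixed, unknown, orthogonal subspaces. In that potential case the condition numbers enter through their square roots. The spectral results of [5, 6] and the recursive projection method [7] are local for nonlinear problems. Alternating short steps with long extrapolations goes back to [3], and is used for stiff differential equations in [8]. Among recent works, [9] speeds up the solution of monotone equations when a decomposition with a potential part is supplied, and [10] treats gradients with uniformly nondegenerate indefinite Hessians. The new point here is that a contractive or monotone operator with a gap is forced to have the structure that extrapolation needs (Lemmas 3–6).

## 1. The convergence of methods with extrapolation

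We first need some facts about linear operators, all of which are taken to be bounded. The letters $C,c$ denote positive absolute constants, not always the same.

An operator $P$ is *accretive* if $\lambda\|x-y\|\le\|P(x)-P(y)+\lambda(x-y)\|$ for all $x,y$ and $\lambda>0$. This holds if $I-P$ is nonexpansive, and in Hilbert space it is the same as monotonicity. If $P$ is also Lipschitz, then $P+\lambda I$ is bijective for all $\lambda>0$, by the contraction principle and continuation in $\lambda$. For linear accretive $A$ put $R_A(\lambda)=(I+A/\lambda)^{-1}$. Then

$$\|R_A(\lambda)\|\le1,\qquad \|R_A(\lambda)-R_{A'}(\lambda)\|\le\|A-A'\|/\lambda .$$

We say that $A$ *has the gap* $(a,b)$, $0<a<b$, if there is a linear operator $\Pi$ such that

$$\|\Pi A\|\le a,\qquad b\|v-\Pi v\|\le\|Av\|+a\|v\|\quad(v\in B).\tag{2}$$

The main example is a spectral projection $\Pi$ with $\|A\Pi\|\le a$ and $\|(A|_{\ker\Pi})^{-1}(I-\Pi)\|\le1/b$. Its rank may be infinite. For each $A$ we fix one $\Pi$, and write $\Pi_i$ for the one belonging to $A_i$.

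**Lemma 1.** Let $A$ be accretive with the gap $(a,b)$. Let $0<\theta\le1$, $a/\theta\le\lambda\le\theta b$ and $R=R_A(\lambda)$. Then $\|R-\Pi\|\le4\theta$ and $\|R^2-R\|\le9\theta$.

*Proof.* Since $AR=\lambda(I-R)$, (2) gives $\|\Pi(I-R)\|\le a/\lambda\le\theta$ and $\|(I-\Pi)R\|\le(2\lambda+a)/b\le3\theta$. Now use the identities

$$R-\Pi=(I-\Pi)R-\Pi(I-R),\qquad R-R^2=(R-\Pi)(I-R)+\Pi(I-R).\qquad\square$$

The next lemma is a quantitative form of the classical fact that the identity of a Banach algebra is an extreme point of the unit ball (see [11]).

**Lemma 2.** Let $0<\eta\le1$, $\|S\|\le1$, $\|S\pm Y\|\le1+\eta$, $\|SY-Y\|\le\eta$ and $\|YS-Y\|\le\eta$. Then $\|Y\|\le C\eta^{1/3}$.

*Proof.* For independent uniform random signs $\xi_1,\dots,\xi_k$,

$$\mathbb E\big[(\xi_1+\dots+\xi_k)(S+\xi_1Y)\cdots(S+\xi_kY)\big]=\sum_{j=1}^kS^{j-1}YS^{k-j}.$$

The left side has norm at most $\sqrt k(1+\eta)^k$. Each term on the right differs from $Y$ by at most $(k-1)\eta$. Hence $\|Y\|\le(1+\eta)^k/\sqrt k+(k-1)\eta$. Take $k=\lceil\eta^{-2/3}\rceil$. $\square$

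**Lemma 3.** For every sufficiently small $\theta>0$ there is a number $C(\theta)$ with the following property. Let $\mathcal A$ be a convex set of operators $A$ with $\|I-A\|\le1$, each having the gap $(a,b)$, where $b\le1$ and $a\le e^{-C(\theta)/b}$. Then $a\le\theta^2b$, and

$$\|\Pi_1\Pi_2\Pi_3-\Pi_1\Pi_3\|\le C\theta\qquad(A_1,A_2,A_3\in\mathcal A).\tag{3}$$

*Proof.* Put

$$\bar A=\tfrac13(A_1+A_2+A_3),\quad \bar T=I-\bar A,\quad S=R_{\bar A}(\sqrt{ab}),\quad \theta'=\sqrt{a/b},\quad n=\lceil3/(\theta^2b)\rceil .$$

Lemma 1 gives $\|S^2-S\|\le9\theta'$. Also $\|S\bar T-S\|=\|S\bar A\|\le2\theta'$. Hence

$$\|S\bar T^jS-S\|\le(2n+9)\theta'\qquad(0\le j\le n).$$

Call a product of $j$ factors taken from $I-A_1$, $I-A_2$, $I-A_3$ a word of length $j$. If $V$ is such a word and $p=3^{-j}$, then $\bar T^j=pV+(1-p)V'$ with $\|V'\|\le1$. For $Y=p(SVS-S)$ we have

$$S+Y=(1-p)S+pSVS,\qquad S-Y=(S-S\bar T^jS)+(1-p)SV'S+pS.$$

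Moreover $\|SY-Y\|$ and $\|YS-Y\|$ are at most $18\theta'$. Put $\eta=(2n+18)\theta'$. If $C(\theta)$ is large enough, then $\theta'\le\theta$, $\eta\le1$, and Lemma 2 gives

$$\|SVS-S\|\le C3^n\eta^{1/3}\le\theta$$

for all words of length at most $n$.

Write $X\approx X'$ when $\|X-X'\|\le C\theta$. Let $\nu=\theta b$, and let $A$ run over the triangle with vertices $A_1,A_2,A_3$. The resolvent

$$R=R_A(\nu)=\sum_{j\ge0}\nu(1+\nu)^{-j-1}(I-A)^j$$

is a convex combination of words, of mean length $1/\nu$. In a product $Z$ of at most three such resolvents, the words longer than $n$ have total weight at most $3/(\nu n)\le\theta$. Therefore

$$SZS\approx S.\tag{4}$$

Consider $D=R-RSR$. From $R^2\approx R$ and $SR^2S\approx S$ we get $D^2\approx D$, so $\|D\|\le\|D\|^2+C\theta$. For small $\theta$ this excludes $\|D\|=1/2$. At $A=\bar A$ we have $R\approx S$ by Lemma 1, so $D\approx0$ there. Since $D$ is continuous in $A$, we have $\|D\|<1/2$ throughout the triangle, and hence $\|D\|\le2C\theta$.

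Thus $R_i\approx R_iSR_i$ for $R_i=R_{A_i}(\nu)$. By (4),

$$R_1R_2R_3\approx R_1S(R_1R_2R_3)SR_3\approx R_1SR_3\approx R_1S(R_1R_3)SR_3\approx R_1R_3 .$$

Since $R_i\approx\Pi_i$, this proves (3). $\square$

*Note.* Relation (3) does not say that the $\Pi_i$ are close to one another. Both their ranges and their kernels may vary substantially.

We now pass to nonlinear operators. Let $P$ be accretive and Lipschitz, and fix $a<b$. For a base point $y$, denote by $K_\lambda(d)$ the solution $k$ of

$$k+\frac{P(y+k)-P(y)+ak}{\lambda}=d.\tag{5}$$

The map $K_\lambda$ is nonexpansive and $K_\lambda(0)=0$.

We say that $P$ has the *extrapolation property* $E(\theta,\delta)$ if $a\le\theta^2b$ and the following holds. For all $y,d\in B$, all $\lambda,\nu\in[a/\theta,\theta b]$ and all $s\in[1,b/a]$, the vector $e=K_\nu(d)$ satisfies

$$\|K_\lambda(-se)\|\ge s(\|e\|-\delta\|d\|),\tag{6}$$

$$\|K_\lambda(-se)-K_\nu(-se)\|\le\delta s\|d\|.\tag{7}$$

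Inequality (7) will let us replace an ill conditioned equation (small $\lambda$) by a better conditioned one (large $\nu$).

We say that *the divided differences of $P$ lie in* $\mathcal A$ if for all $x,y$ there is $A\in\mathcal A$ with $P(x)-P(y)=A(x-y)$. For $P\in C^1$, the closed convex hull of the derivatives is such a set.

**Lemma 4.** Let the divided differences of $P$ lie in a set $\mathcal A$ of accretive operators with the gap $(a,b)$. If $\theta\le1$, $a\le\theta^2b$ and (3) holds, then $P$ has the property $E(\theta,C\theta)$.

*Proof.* By (5), $K_\lambda(d)=R_{A+aI}(\lambda)d$ for some $A\in\mathcal A$. By Lemma 1, $\|R_{A+aI}(\lambda)-\Pi\|\le5\theta$. Put $k=K_\lambda(-se)$ and $k'=K_\nu(-se)$. For suitable $A_1,A_2,A_3\in\mathcal A$ we then have, with errors at most $C\theta\|d\|$,

$$e\approx\Pi_1d,\qquad k/s\approx-\Pi_2\Pi_1d,\qquad k'/s\approx-\Pi_3\Pi_1d .$$

By (3) and Lemma 1, $\Pi_1k/s\approx-\Pi_1^2d\approx-e$. Since $\|\Pi_1\|\le1+4\theta$, this gives (6).

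Let $u=k-k'$, and choose $A_4\in\mathcal A$ with $P(y+k)-P(y+k')=A_4u$. By (5),

$$A_4u+au=\nu(se+k')-\lambda(se+k).$$

The right side has norm at most $4\theta bs\|d\|$, and $\|u\|\le2s\|d\|$. Hence (2) gives $\|u-\Pi_4u\|\le8\theta s\|d\|$. On the other hand, (3) gives

$$\Pi_4u/s\approx(\Pi_4\Pi_3\Pi_1-\Pi_4\Pi_2\Pi_1)d\approx0 .$$

This proves (7). $\square$

In Hilbert space the convex set can be dispensed with. We use the Hadamard–Lévy theorem [12]: if $U$ is a $C^1$ map of a Banach space into itself and $\|U'(x)^{-1}\|\le L$ everywhere, then $U$ is bijective and $U^{-1}$ is $L$-Lipschitz. The first part of the next proof is the familiar argument that an almost isometric map is almost linear (cf. [13]).

**Lemma 5.** Let $K$ be a $C^1$ map of a Hilbert space into itself with $K(0)=0$. Suppose that each $K'(x)$ is within $\eta\le1/4$ of some orthogonal projection. Then for all $u,v$ and $|s|,|t|\le2$,

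$$\|K(su+tv)-sK(u)-tK(v)\|\le C\sqrt\eta\,(\|u\|+\|v\|),\tag{8}$$

$$\|K(K(u))-K(u)\|\le C\sqrt\eta\,\|u\|.\tag{9}$$

*Proof.* The derivative of $U=2K-I$ is everywhere within $2\eta$ of a self-adjoint isometry. By the Hadamard–Lévy theorem,

$$(1-2\eta)\|u-v\|\le\|U(u)-U(v)\|\le(1+2\eta)\|u-v\|.$$

Polarization gives

$$|(U(u),U(v))-(u,v)|\le C\eta(\|u\|^2+\|v\|^2).\tag{10}$$

Expanding $\|U(su+tv)-sU(u)-tU(v)\|^2$ and applying (10) to each term, we obtain (8) for $U$, and hence for $K$.

Next, with $U'$ evaluated at $su+tv$,

$$\int_0^1(U(u+tv)-U(tv),v)\,dt-\int_0^1(U(su+v)-U(su),u)\,ds=\int_0^1\!\!\int_0^1\big[(U'u,v)-(U'v,u)\big]\,ds\,dt .$$

The right side is at most $4\eta\|u\|\|v\|$ in modulus. Applying (8) on the left, we find

$$|(U(u),v)-(u,U(v))|\le C\sqrt\eta\,(\|u\|+\|v\|)^2.$$

Thus for $\|v\|=\|u\|$ the three numbers $(U(U(u)),v)$, $(U(u),U(v))$ and $(u,v)$ differ by at most $C\sqrt\eta\|u\|^2$. It follows that $\|U(U(u))-u\|\le C\sqrt\eta\|u\|$. Since $K(u)=\frac12(u+U(u))$, (8) now gives $\|U(K(u))-K(u)\|\le C\sqrt\eta\|u\|$, which is (9). $\square$

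By the singular values of $A$ we mean the points of the spectrum of $(A^*A)^{1/2}$.

**Lemma 6.** Let $P$ be a monotone Lipschitz $C^1$ operator in Hilbert space, and let no $P'(x)$ have a singular value in $(a,b)$. If $\theta$ is sufficiently small and $a\le\theta^2b$, then $P$ has the property $E(\theta,C\theta^{1/8})$.

*Proof.* Let $A=P'(x)$ and $R=R_A(\lambda)$, where $a/\theta\le\lambda\le\theta b$. Let $\Pi$ be the spectral projection of $A^*A$ for $[0,a^2]$. Since $b\|v-\Pi v\|\le\|Av\|$, we have $\|(I-\Pi)R\|\le2\lambda/b$. If $v=\Pi v$, then $\|v-Rv\|=\|RAv\|/\lambda\le(a/\lambda)\|v\|$, and so

$$\|v-R^*v\|^2\le2(v-Rv,v)\le2(a/\lambda)\|v\|^2.$$

Thus $\|\Pi(I-R)\|\le\sqrt{2a/\lambda}$. The derivative of $K_\lambda$ has the form $R_{A+aI}(\lambda)$, so Lemma 5 applies to $K_\lambda$ with

$$\eta(\lambda)=3\sqrt{a/\lambda}+2\lambda/b .$$

We first vary $\lambda$. Let $\lambda'=t\lambda$ with $1/2\le t\le2$, and let $k=K_{\lambda'}(d)$. By (5), $k=K_\lambda((1-t)k+td)$. With errors at most $C\sqrt{\eta(\lambda)}\|d\|$, (9) gives $K_\lambda(k)\approx k$, and then (8) gives $k\approx(1-t)k+tK_\lambda(d)$. Therefore

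$$\|K_{\lambda'}(d)-K_\lambda(d)\|\le C\sqrt{\eta(\lambda)}\,\|d\|.$$

Pass from $\lambda$ to $\lambda_0=\sqrt{ab}$ by successive doublings or halvings, with one shorter last step. The errors are bounded by two geometric progressions, and we obtain

$$\|K_\lambda(d)-K_{\lambda_0}(d)\|\le C\theta^{1/4}\|d\|\qquad(d\in B).\tag{11}$$

We now vary the length of the argument, at $\lambda_0$, where $\eta(\lambda_0)\le5(a/b)^{1/4}$. Applying (8) at most $2+\log_2s$ times gives

$$\|K_{\lambda_0}(-se)+sK_{\lambda_0}(e)\|\le C\Big(\frac ab\Big)^{1/8}\Big(1+\log\frac ba\Big)s\|e\|\le C\theta^{1/8}s\|e\|.\tag{12}$$

By (11), (12) and (9), with errors at most $C\theta^{1/8}s\|d\|$,

$$K_\lambda(-se)\approx K_{\lambda_0}(-se)\approx-sK_{\lambda_0}(e)\approx-sK_\nu(e)\approx-se .$$

This holds for every admissible $\lambda$, including $\lambda=\nu$, and so implies (6) and (7). $\square$

We turn to the construction of the methods. An *equation of level* $\lambda>0$ is an equation $G(x)=P(x)+\lambda x-w=0$, with $w$ given. Its root $x_G$ satisfies

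$$\lambda\|y-x_G\|\le\|G(y)\|\qquad(y\in B).\tag{13}$$

A *procedure of level* $\lambda$ finds, for any $w$ and any initial point $x$, a point $y$ with $\|G(y)\|\le\frac12\lambda\|x-x_G\|$. We write $N(\lambda)\ge1$ for a bound on the number of values of $P$ that it uses. By (13), $j$ repetitions give

$$\lambda\|y-x_G\|\le\|G(y)\|\le2^{-j}\lambda\|x-x_G\|.\tag{14}$$

The next two lemmas use known devices: recursive regularization [14] and the hybrid proximal extragradient step [15].

**Lemma 7.** Let $N(\Lambda)\le n$. Suppose that for each $\lambda\le\Lambda$ the distance to the root of any equation of level $\lambda$ can be halved with $n\Lambda/\lambda$ evaluations. Then one may take $N(\lambda)\le7n\Lambda/\lambda$ for $\lambda\le\Lambda$.

*Proof.* Three halvings give a point $x_1$ with $\rho=\|x_1-x_G\|\le\|x-x_G\|/8$. Put $\lambda'=\min(2\lambda,\Lambda)$ and $G_1(z)=G(z)+(\lambda'-\lambda)(z-x_1)$. By (13), the root of $G_1$ is within $\rho/2$ of $x_G$, and so within $3\rho/2$ of $x_1$.

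The procedure of level $\lambda'$, started at $x_1$, gives $y$ with $\|G_1(y)\|\le3\lambda\rho/2$ and $\|y-x_1\|\le9\rho/4$. Hence $\|G(y)\|\le4\lambda\rho$, as required. Thus $N(\lambda)\le3n\Lambda/\lambda+N(\lambda')$, and it remains to sum a geometric progression. $\square$

**Lemma 8.** Procedures exist with the following costs.

(a) If $P$ has Lipschitz constant $M$, then $N(4M)=1$.

(b) If $I-P$ is nonexpansive, then $N(\lambda)\le C/\lambda$ for $\lambda\le8$.

(c) In Hilbert space, $N(\lambda)\le C(\Lambda/\lambda)N(\Lambda)$ for $\lambda\le\Lambda$.

*Proof.* (a) For $y=x-G(x)/(4M)$ we have $G(y)=P(y)-P(x)$. Its norm is at most $\frac54M\|x-x_G\|$.

(b) The map $x\mapsto x-G(x)/(1+\lambda)$ is a contraction with factor $1/(1+\lambda)$. Apply (a) with $M=2$, and Lemma 7.

(c) Place the origin at $x_G$. Put $\nu=\Lambda-\lambda$ and $G_1(z)=G(z)+\nu(z-x)$, and let $x'$ be the root of $G_1$. By (13), $\|x'\|\le(\nu/\Lambda)\|x\|$. Two applications of the procedure of level $\Lambda$ give $y$ with

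$$\|y-x'\|\le\|G_1(y)\|/\Lambda\le\|x-x'\|/4 .$$

If $\nu<\Lambda/9$, then already $\|y\|\le\|x\|/2$.

Otherwise put $x^+=y-G_1(y)/\Lambda$, so that $\|x^+-y\|\le\|x-y\|/3$. The inequality $(G(y),y)\ge\lambda\|y\|^2$ can be written as $\Lambda(x^+,y)\le\nu(x,y)$. Hence

$$\Lambda\|x^+\|^2\le\nu\|x\|^2+\Lambda\|x^+-y\|^2-\nu\|x-y\|^2\le(\Lambda-\lambda)\|x\|^2 .$$

So $C\Lambda/\lambda$ such steps halve the distance, and Lemma 7 applies. $\square$

The following lemma carries a procedure across a gap.

**Lemma 9.** Let $0<\theta\le\theta_1\le1/2$, and let $P$ have the properties $E(\theta_1,1/12)$ and $E(\theta,\theta_1/128)$. Then there is a procedure of level $a$ with

$$N(a)\le C(\theta,\theta_1)\,\log(b/a)\,N(\theta b+a).$$

*Proof.* Let $F(x)=P(x)+ax-w$, with root $x_F$. Put $\nu=\theta b$ and $\sigma=\theta/128$. All auxiliary equations below have level $\nu+a$, and we solve them to the accuracy (14) with $2^{-j}\le\sigma$.

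*Short step.* From a point $z$, solve $F(y)+\nu(y-z)=0$, starting at $z$. By (13), the exact root $z'$ satisfies $\|z'-x_F\|\le\|z-x_F\|$ and $(\nu+a)\|z-z'\|\le\|F(z)\|$. Hence the computed point $y$ satisfies

$$\|F(y)+\nu(y-z)\|\le\sigma\|F(z)\|,\qquad\|F(y)\|\le4\nu\|z-x_F\|,\tag{15}$$

$$\|y-x_F\|\le\|z-x_F\|+\sigma\min\{2\|z-x_F\|,\ \|F(z)\|/\nu\}.\tag{16}$$

*Relaxation.* Start from $z_0$, and let $\rho=\|z_0-x_F\|$. Take short steps $z_1,z_2,\dots$. For $j=1,\dots,L$, where $L=\lceil\log_2(8\nu/a)\rceil$, test whether $\|F(z_{j+1})\|\le\frac12\|F(z_j)\|$. By (15), $\|F(z_1)\|\le4\nu\rho$. So if every test succeeds,

$$\|F(z_{L+1})\|\le a\rho/2,\qquad\|z_{L+1}-x_F\|\le\rho/2.\tag{17}$$

Otherwise stop at the first failure, and put $z=z_j$, $y=z_{j+1}$, $g=\|F(y)\|$. Then $\|F(z)\|<2g$. Summing (16) over the steps taken gives

$$\|y-x_F\|\le(1+10\sigma)\rho .\tag{18}$$

Take $y$ as the base point in (5), and put

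$$e=z-y,\qquad d=e+(F(z)-F(y))/\nu .$$

Then $e=K_\nu(d)$ exactly. By (15), $\|F(y)-\nu e\|\le2\sigma g$ and $\nu\|d\|\le3g$.

For $\lambda>0$ let $x_\lambda$ be the root of $F(x)+\lambda(x-y)=0$. Then $x_\lambda=y+K_\lambda(-F(y)/\lambda)$, and therefore

$$\Big\|x_\lambda-y-K_\lambda\Big(-\frac\nu\lambda e\Big)\Big\|\le\frac{2\sigma g}\lambda,\qquad\|x_\lambda-x_F\|\le\frac\lambda{\lambda+a}\|y-x_F\|.\tag{19}$$

Take $\lambda=a/\theta_1$ and use (6) from $E(\theta_1,1/12)$, with $s=\nu/\lambda$. This gives

$$2\|y-x_F\|\ge\|x_\lambda-y\|\ge(\tfrac34-4\sigma)g/\lambda\ge g/(2\lambda).$$

Thus a test can fail only when the residual is already small:

$$g\le(4a/\theta_1)\|y-x_F\|.\tag{20}$$

*Long step.* Now take $\lambda=a/\theta$ and $s=\nu/\lambda$. Starting at $y$, solve

$$F(x)-F(y)+\nu\big(x-y-s(y-z)\big)=0,\tag{21}$$

and call the result $x^+$. The exact root of (21) is $y+K_\nu(-se)$. Its distance from $y$ is at most $s\|d\|\le3g/\lambda$, so $x^+$ is within $3\sigma g/\lambda$ of it. By (7) with $\delta=\theta_1/128$, (19) and (20),

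$$\|x^+-x_\lambda\|\le(5\sigma+3\delta)\frac g\lambda\le\frac\theta4\|y-x_F\|.$$

Together with (18) and (19) this gives

$$\|x^+-x_F\|\le\Big(\frac1{1+\theta}+\frac\theta4\Big)(1+10\sigma)\rho\le\Big(1-\frac\theta8\Big)\rho .$$

So a cycle consisting of a relaxation, followed by a long step if a test fails, multiplies the error by at most $1-\theta/8$. Perform enough cycles to multiply it by at most $\theta_1/16$, and then one more relaxation. By (17), or by (18) and (20), the final residual is at most $a/2$ times the initial error. The number of cycles depends only on $\theta$ and $\theta_1$, and $L\le C\log(b/a)$. $\square$

Lemmas 4 and 6 both give $E(\theta,C\theta^{1/8})$ for small $\theta$. We can therefore fix $\theta_1$, and then $\theta$, as absolute constants for which these lemmas supply the hypotheses of Lemma 9.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $B$ be any real Banach space. Let the divided differences of $P:B\to B$ lie in a convex set of operators $A$, each satisfying $\|I-A\|\le1-m$ and having the gap $(a,b)$. Suppose that

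$$0<m\le a\le e^{-C_0/b},\qquad b\le1 .$$

Then (1) has a unique solution $x^*$. For any $x^0\in B$ and $0<\varepsilon\le1/2$, a method depending only on $m,a,b,\varepsilon$ finds $x$ with $\|x-x^*\|\le\varepsilon\|x^0-x^*\|$, using at most

$$C\,\frac a{bm}\,\log\frac{2a}m\,\log\frac ba\,\log\frac1\varepsilon\tag{22}$$

values of $P$.

*Proof.* Existence and uniqueness follow from the contraction principle. Choose $C_0$ so that Lemma 3 applies for both $\theta_1$ and $\theta$. Lemmas 3, 4, 9 and 8(b) then give $N(a)\le Cb^{-1}\log(b/a)$.

Given $x$, consider the equation $P(y)+a(y-x)=0$, of level $a$. Since $I-P$ has Lipschitz constant $1-m$, its root $x'$ satisfies

$$\|x'-x^*\|\le\frac a{a+m}\|x-x^*\|\le\Big(1-\frac m{2a}\Big)\|x-x^*\|.$$

By (14), $\lceil\log_2(8a/m)\rceil$ repetitions of the procedure, started at $x$, find $x'$ to within $\frac m{4a}\|x-x^*\|$. The error is thus multiplied by at most $1-m/(4a)$. Repeating this $\lceil(4a/m)\log(1/\varepsilon)\rceil$ times proves (22). $\square$

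For $0<m_1\le M_1<m_2\le\dots<m_r\le M_r$ put

$$\Delta=\bigcup_{i=1}^r[m_i,M_i],\qquad W=\prod_{i=1}^r\frac{M_i}{m_i}\ \prod_{i=1}^{r-1}\Big(1+\log\frac{m_{i+1}}{M_i}\Big).$$

**Theorem 2.** Let $P$ be a $C^1$ operator on a real Hilbert space. Suppose that at every point $x$ we have $(P'(x)v,v)\ge m_1\|v\|^2$ for all $v$, and that the singular values of $P'(x)$ lie in $\Delta$. Then (1) has a unique solution $x^*$. For any $x^0$ and $0<\varepsilon\le1/2$, a method depending only on $\Delta$ and $\varepsilon$ finds $x$ with $\|x-x^*\|\le\varepsilon\|x^0-x^*\|$, using at most

$$C^r\,W\log(1/\varepsilon)$$

values of $P$.

*Proof.* The operator $P$ is strongly monotone and $M_r$-Lipschitz, so $x^*$ exists and is unique. By Lemma 8(a) and (c), $N(M_r)\le C$. We claim that

$$N(M_i)\le C\,\frac{M_{i+1}}{m_{i+1}}\Big(1+\log\frac{m_{i+1}}{M_i}\Big)N(M_{i+1}).$$

Put $a=M_i$ and $b=m_{i+1}$. If $a>\theta^2b$, the claim follows from Lemma 8(c). If $a\le\theta^2b$, use Lemma 8(c) to pass from level $M_{i+1}$ to level $\theta b+a$, and then Lemmas 6 and 9 to pass to level $a$.

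One more application of Lemma 8(c) gives $N(m_1)\le C^rW$. By strong monotonicity, the root of $P(y)+m_1(y-x)=0$ is within $\frac12\|x-x^*\|$ of $x^*$. Three repetitions of the procedure of level $m_1$ therefore multiply the error by at most $\frac12+\frac18\cdot\frac32=\frac{11}{16}$. $\square$

## 2. Lower bounds, examples, the computational aspect

We first show that these estimates are essentially the best possible. The reduction to polynomials follows Nemirovsky [16]. An estimate of the Green function similar to (23) is in [4], but we include a short proof. For the potential theory used, see [17].

**Theorem 3.** Let $M_i\ge2m_i$ for all $i$, with the normalization $M_r=1$, and put $m=m_1$. Consider any deterministic method in $\ell^2$ which starts from $x^0$ and uses $n$ values of $P$. There is an operator $P(x)=A(x-x^*)$ with $x^*\ne x^0$, where $A$ is normal, $\|I-A\|\le1-m$, and the singular values of $A$ lie in $\Delta$, for which the result $x$ of the method satisfies

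$$\|x-x^*\|\ge\exp(-C^rn/W)\,\|x^0-x^*\|.$$

*Proof.* Let $\Gamma=\{t^2:t\in\Delta\}$. Let

$$u(z)=\mathrm{const}+\int\log|z-t|\,d\omega(t)$$

be the Green function of its complement with pole at infinity, equal to zero on $\Gamma$. For $t\ge0$ put $h(t)=u(-t)$. Then $h$ increases and $u(z)\le h(|z|)$. Also $h(1)\le C$, because $\Gamma\supset[1/4,1]$.

Let $[\alpha,\beta]$ be one of the intervals of $\Gamma$. Apply the maximum principle in the disc with centre $\alpha$ and radius $\beta-\alpha$, slit along $[\alpha,\beta]$. The explicit formula for harmonic measure in a slit disc gives

$$h(\alpha)\le\frac4\pi\arctan\sqrt{\frac{2\alpha}{\beta-\alpha}}\ h(\beta)\le3\sqrt{\frac\alpha\beta}\,h(\beta).$$

Let $(\beta,\alpha')$ be the next gap. Averaging the identity $h(\beta)=u(-\beta)-u(y)$ over $y\in[\beta/2,\beta]$ gives

$$h(\beta)\le C\int\frac\beta{t+\beta}\,d\omega(t).$$

Both for $0<t\le\beta$ and for $t\ge\alpha'$ we have

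$$\log\frac{t+\alpha'}{t+\beta}\ge\frac12\,\frac\beta{t+\beta}\log\frac{\alpha'}\beta .$$

Integration gives $h(\alpha')-h(\beta)\ge c\,h(\beta)\log(\alpha'/\beta)$. Multiplying the estimates for all the intervals and gaps, we obtain

$$u(0)\le C^r/W.\tag{23}$$

Now put

$$\Sigma=\{\lambda\in\mathbb C:\ |1-\lambda|=1-m,\ |\lambda|\in\Delta\},\qquad\psi(\lambda)=\lambda\Big(1-\frac{(1-m)^2}{1-\lambda}\Big).$$

The rational function $\psi$ has degree two and equals $|\lambda|^2$ on the circle $|1-\lambda|=1-m$. It follows that $\psi^{-1}(\Gamma)=\Sigma$. The complement of $\Sigma$ is connected; let $\omega_0$ be its harmonic measure at $0$.

If $p$ is a polynomial of degree at most $n$ with $p(0)=1$, then $\log|p|-n\,u\circ\psi$ is subharmonic and bounded above off $\Sigma$, including at infinity. Since $\psi(0)=0$, we get

$$-nu(0)\le\int\log|p|\,d\omega_0\le\log\|p\|_{L^2(\omega_0)}.\tag{24}$$

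We may assume that $x^0=0$. Regard $L^2(\omega_0)$ as a real Hilbert space. Let $A_0$ be multiplication by $\lambda$, and let $q_1,\dots,q_n$ be obtained by orthonormalizing $\lambda,\dots,\lambda^n$. For a linear isometry $V:L^2(\omega_0)\to\ell^2$ put

$$A=VA_0V^*+m(I-VV^*),\qquad x^*=V1 .$$

This operator has the required properties, and $\|x^*\|=1$.

If $V^*x\in\operatorname{span}(q_1,\dots,q_{j-1})$, then $P(x)$ is determined by $x$ and $Vq_1,\dots,Vq_j$. We can therefore construct $V$ while the method runs, choosing $Vq_j$ orthogonal to the preceding $Vq_i$ and to the first $j$ points of evaluation. At the end we map the orthogonal complement of $q_1,\dots,q_n$ into the orthogonal complement of all the $Vq_i$, all the points of evaluation and the result $x$.

Then $1-V^*x$ is a polynomial $p$ of the above kind, and $\|x-x^*\|\ge\|p\|_{L^2(\omega_0)}$. Now apply (23) and (24). $\square$

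These operators satisfy the hypotheses of Theorem 2. For $\Delta=[m,a]\cup[b,1]$ they also have the gap $(a,b)$. So for $a\ge2m$ and $b\le1/2$, the bound (22) is exact up to a constant and the factor $\log(2a/m)$.

Next we compare with the stationary methods of [1],

$$x^{n+1}=\sum_{i=0}^{k-1}\alpha_ix^{n-i}+\sum_{i=0}^{k-1}\beta_iP(x^{n-i}),\qquad\sum_{i=0}^{k-1}\alpha_i=1,\tag{25}$$

with scalar coefficients. For $\Delta=[m,2m]\cup[1/2,1]$, Theorems 1 and 2 halve the error in $O(\log(1/m))$ evaluations. The asymptotic rate of a method (25) is worse by a further logarithm, whatever $k$ is. The use of the hyperbolic metric for such bounds comes from control theory [18].

**Theorem 4.** Let $m$ be sufficiently small and let $0<q<1$. Suppose that for each $\lambda\in\{m,2m,1/2,1\}$, all solutions of (25) with $P(x)=\lambda x$ are $O(q^n)$. Then $1-q\le C/\log^2(1/m)$.

*Proof.* Put $p_1(w)=1-\sum\alpha_iw^{i+1}$ and $p_2(w)=\sum\beta_iw^{i+1}$. For the four values of $\lambda$, the polynomial $p_1-\lambda p_2$ has no zeros in $|w|<1/q$. Hence the function $\varphi(\zeta)=p_1(\zeta/q)/p_2(\zeta/q)$ omits these values in the unit disc, while $\varphi(0)=\infty$ and $\varphi(q)=0$. Choose $\zeta_0\in(0,q)$ with $|\varphi(\zeta_0)|=\sqrt m$. The holomorphic functions

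$$f_1=\frac{(1-2m)(1-\varphi)}{\varphi-m},\qquad f_2=\frac{(1-2m)(\varphi-m)}{m(1-\varphi)}$$

omit $0$ and $1$. They satisfy $|f_1(0)|\le1$, $|f_2(q)|\le1$ and $|f_i(\zeta_0)|\ge c/\sqrt m$.

We use Schottky's theorem in Ahlfors' form [19]. If $f$ is holomorphic in the disc, omits $0$ and $1$, and $|f(\zeta')|\le1$, then $\log|f(\zeta)|\le7e^{\operatorname{dist}(\zeta,\zeta')}$. Here the hyperbolic distance is normalized by $e^{\operatorname{dist}(0,t)}=(1+t)/(1-t)$ for $0<t<1$. Therefore

$$\frac{1+q}{1-q}=e^{\operatorname{dist}(0,\zeta_0)}e^{\operatorname{dist}(\zeta_0,q)}\ge c\log^2\frac1m .\qquad\square$$

We give two examples.

*Saddle points.* Let $f(u,v)\in C^2$ be strongly convex in $u$ and strongly concave in $v$, with modulus $m_1$, and put $P=(\nabla_uf,-\nabla_vf)$. The singular values of $P'$ are the moduli of the points of the spectrum of the Hessian of $f$. Theorem 2 applies whenever these lie in $\Delta$ at every point, and no decomposition of $f$ is required.

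*Dynamic programming.* Let $T$ be the Bellman or Shapley operator of a finite decision process or zero-sum stochastic game with discount factor $1-m$. Take $P=I-T$ and the maximum norm. Successive approximations need of order $1/m$ steps in the worst case to halve the error.

Let $\mathcal Q$ be the convex set of stochastic matrices whose $i$-th row is a mixture of the transition rows available in state $i$. Each coordinate of $T(x)-T(y)$ lies between the least and the greatest value of $(1-m)\,q\cdot(x-y)$ over the available rows $q$. So the divided differences of $P$ lie in $I-(1-m)\mathcal Q$, and Theorem 1 applies if these matrices have a suitable common gap.

In the following case the exponential restriction on $a$ can be removed. Suppose that each transition row is within $\mu$, in the $\ell^1$ norm, of the corresponding row of an unperturbed process with matrix set $\mathcal Q_0$. Suppose that there are a set of states $X$ and a number $\tau\ge1$ such that, for every $Q\in\mathcal Q_0$:

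* $X$ is reached from any state in mean time at most $\tau$;
* no state of $X$ leads to another state of $X$.

The limit matrix of $Q$ is then $\Pi=\sum_{s\in X}h_s\pi_s$. Here the column $h_s$ gives the probabilities of first entering $X$ at $s$, and the row $\pi_s$ is the stationary law of the class of $s$. For two matrices $Q,Q'\in\mathcal Q_0$ we have $\pi_sh'_t=0$ when $s\ne t$, since otherwise $s$ would lead to $t$ under $(Q+Q')/2$. Hence $\pi_sh'_s=1$, and $\Pi_1\Pi_2\Pi_3=\Pi_1\Pi_3$ exactly.

Stopping the chain on entering $X$ shows that $v_0=\sum_sv(s)h_s$ satisfies $\|v-v_0\|\le\tau\|v-Qv\|$. Since $\Pi v_0=v_0$ and $\|\Pi\|=1$, we get $\|v-\Pi v\|\le2\tau\|v-Qv\|$. Also $\Pi(I-Q)=0$. Each divided difference of $P$ is within $m+\mu$ of some $I-Q$ with $Q\in\mathcal Q_0$, so it satisfies (2) with this $\Pi$ and

$$a=m+\mu,\qquad b=1/(2\tau).$$

Lemma 3 is now unnecessary, and the proof of Theorem 1 gives (22) as soon as $(m+\mu)\tau\le c$. In particular, if $\mu\le m$ and $m\tau\le c$, the value is found to relative accuracy $\varepsilon$ with

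$$C\,\tau\,\log\frac1{m\tau}\,\log\frac1\varepsilon$$

evaluations of $T$. This does not depend on the number of states or of classes, and $X$ need not be known. Aggregation methods for such processes [20] use the partition into classes, and the deflation method of [21] uses a single known renewal state.

As for the computation itself, the methods are nonlinear and nonstationary only in a mild way. They form linear combinations of points and values of $P$, and compare the norms of two successive residuals. They store $O(r)$ vectors, since the recursion in Lemma 7 is a simple loop. The term $s(y-z)$ in (21) is the inertial term of [1], but it is used only occasionally, and its coefficient is proportional to $b/a$ instead of being less than one. The constants in our proofs are large, and we make no claim about practical speed.

Two restrictions in Theorem 1 remain. We do not know whether, in a general Banach space, the condition $a\le e^{-C_0/b}$ can be weakened to $a\le cb$. Nor do we know whether a gap for each individual derivative of a smooth contraction is enough. Theorem 2 shows that for smooth operators in Hilbert space, with the gap expressed through singular values, neither restriction is needed.
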